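# Constructing Parameter-Optimal MLPs for Vector-Valued Memorization

Claude

*Autonomous unpublished manuscript*

## Abstract

An MLP with $d$ inputs, $q$ outputs and $h$ hidden neurons has about $h(d+q)$ parameters, so it needs $h\gtrsim nq/(d+q)$ to map $n$ keys to arbitrary real vectors. The classical upper bound is twice as large. For the Transformer shape $q=d$, it is no better than spending one neuron per key. In this paper, we close this gap. We show that 1) for GELU and SiLU, width $q\lceil n/(d+q)\rceil$ stores almost all values, and $q$ more neurons store all values; 2) their gated versions do the same with $2d+q$ in place of $d+q$; and 3) the parameter count is asymptotically attained by ReLU for almost all values, and by every non-polynomial analytic activation for all values. Our constructions use an encoder-decoder mechanism in which the decoder is built from the values being stored. As a consequence, a Transformer MLP stores two key-value pairs per neuron, or three if it is gated.

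## 1 Introduction

Transformer MLPs are often described as key-value memories (Geva et al., 2021). A basic question about such a memory is how many prescribed input vectors it can send exactly to prescribed output vectors.

One line of work studies this question for a single output, where $\Theta(n/d)$ neurons are necessary and sufficient (Baum, 1988; Bubeck et al., 2020; Madden and Thrampoulidis, 2024). For $q$ real outputs, Elisseeff and Paugam-Moisy (1997) placed the required width between about $nq/(d+q)$ and twice that number. More recently, Dugan et al. (2025) gave an efficient encoder-decoder construction for a different task, in which the output only has to select the correct token from a finite vocabulary.

Three questions about exact, vector-valued storage remain open:

**Q1: Can the output layer store data as efficiently as the input layer?** Stacking $q$ scalar networks leaves almost all output weights at zero. When $q=d$, even optimal scalar networks would use about $n$ neurons in total.

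**Q2: What is the capacity of the MLPs used in Transformers?** When $q=d$, known constructions store about $h$ pairs. Parameter counting allows about $2h$, or $3h$ with gating.

**Q3: Does the answer depend on the activation?** A construction that exploits the shape of GELU says nothing about tanh or ReLU.

We answer these questions with constructions that share two features with that of Dugan et al. The hidden layer outputs *codes* that a linear map decodes, and it is built by first fixing which keys each neuron sees and then solving for its remaining weights.

**Q1:** In Section 3, we build the decoder from the values of $q$ *pivot* keys. The codes of these keys need not be prescribed, so they cost the encoder nothing.

**Q2:** In Section 4, we turn this into a construction for GELU, SiLU and their gated versions. When $q$ divides $h$, it determines the capacity for almost all values to within $2h/q$ keys. For example, a GELU block with $d=q=768$ and $h=3072$ has capacity between $6144$ and $6148$.

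**Q3:** In Section 5, we reach the parameter count for ReLU and for every non-polynomial analytic activation, up to a factor $1+O(q^{-1/2})$ and $O(q)$ additional neurons.

In summary, both layers of an MLP can be used at full efficiency at the same time.

## 2 Preliminaries

### 2.1 Definitions

**MLPs.** A *plain neuron* is a function $\eta(x)=\sigma(u(x))$, and a *gated neuron* is a function $\eta(x)=\sigma(u(x))\,u'(x)$. Here $u,u':\mathbb R^d\to\mathbb R$ are affine. An MLP of width $h$ is
$$g(x)=\sum_{j=1}^h v_j\,\eta_j(x),\qquad v_j\in\mathbb R^q .$$
We call the neurons the *encoder* and the matrix $V=[v_1,\dots,v_h]$ the *decoder*. We set $p=d$ for plain MLPs and $p=2d$ for gated MLPs.

**Storing values.** The *keys* are a set $X$ of $n$ points in $\mathbb R^d$. They are in *general position* if any $d+1$ or fewer are affinely independent. The *values* are a matrix $Y\in\mathbb R^{q\times X}$ with one column per key, and $Y_S$ denotes the columns indexed by $S$.

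The MLP *stores* $Y$ if $g|_X=Y$. It stores $Y$ *regularly* if, in addition, the derivative of $g|_X$ with respect to the parameters is surjective. We say that width $h$ *stores all (almost all) values* on $X$ if all (Lebesgue-almost all) matrices $Y$ are stored by some MLP of that width. Storing almost all values implies fitting every $Y$ to arbitrary accuracy.

**Proposition 2.1.** *Let $\sigma$ be locally Lipschitz. If width $h$ stores a set of values of positive measure, then $h\ge nq/(d+q+1)$ for plain MLPs and $h\ge nq/(2d+q+2)$ for gated MLPs.*

*Proof.* The denominators count the parameters of one neuron. A locally Lipschitz map into a space of larger dimension has an image of measure zero. ∎

### 2.2 Related Work

A first body of work treats scalar outputs. Baum (1988) isolates $d$ points at a time with a hyperplane. Bubeck et al. (2020) combine this with *derivative neurons*, which are differences of two nearby neurons, and fit real labels with $4\lceil n/d\rceil$ ReLUs. Madden and Thrampoulidis (2024) obtain $2\lceil n/d\rceil$ for analytic activations. They show that a Jacobian has full rank and then subtract two copies of the network.

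A second body of work allows several outputs. One neuron per key suffices for any $q$ (see, e.g., Bubeck et al., 2020). The closest result to ours is the factor-two bound of Elisseeff and Paugam-Moisy (1997). Deeper networks can use fewer neurons (Yun et al., 2019; Madden, 2024), but those results do not apply to one hidden layer.

Dugan et al. (2025) and Garcia et al. (2026) store discrete facts under argmax decoding. The encoder of Dugan et al. fits each code coordinate exactly with $\lceil n/d\rceil$ gated neurons, and their savings come from compressing tokens into short codes. Arbitrary real vectors admit no such compression, so our savings must come from the decoder.

We also use several standard devices. These are the skeleton decomposition of a matrix, peeling points off a convex hull (Marchand et al., 1990), and passing from approximate to exact interpolation with a fixed point theorem (cf. Sontag, 1992).

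## 3 Decoders Built from Values

Consider a *block* of keys $Z=S\sqcup P$, consisting of $p$ *coded keys* $S$ and $q$ *pivots* $P=\{\pi_1,\dots,\pi_q\}$.

**Definition 3.1.** A target $T\in\mathbb R^{q\times Z}$ is *decodable* if $T_P$ is invertible. Its *code matrix* is $C=T_P^{-1}T_S$.

Column $x$ of $C$ expresses the value of $x$ in the basis of pivot values. We ask each neuron to satisfy the same relations:
$$\eta(x)=\sum_{i=1}^q\eta(\pi_i)\,C_{ix}\qquad\text{for all }x\in S.\tag{1}$$

**Proposition 3.2.** *Suppose that $q$ neurons satisfy (1), and let $H\in\mathbb R^{q\times Z}$ hold their activations. If $H_P$ is invertible, then the decoder $V=T_PH_P^{-1}$ gives $VH=T$.*

*Proof.* We have $VH_P=T_P$ and $VH_S=VH_PC=T_S$. ∎

System (1) has $p$ equations, about as many as a neuron has input weights, and it does not couple different neurons. Solving it stores $p+q$ keys with $q$ neurons. To combine many blocks, we need solutions whose decoded output nearly vanishes on the keys already stored.

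## 4 MLP Constructions

**Definition 4.1.** An activation $\sigma$ is *thin-tailed* if it is real analytic, $\sigma(0)=0\ne\sigma'(0)$, and there are $\kappa,K>0$ such that for all sufficiently negative $t$,
$$\sigma(t)\neq0\quad\text{and}\quad\kappa\le\sigma'(t)/\sigma(t)\le|t|^K .$$

As $t\to-\infty$, the ratio $\sigma'/\sigma$ is asymptotic to $|t|$ for GELU and tends to $1$ for SiLU. Both are therefore thin-tailed. Their gated versions are GEGLU and SwiGLU.

We call the keys *spread* if they are in general position and every nonzero affine function vanishing on $d$ keys takes distinct values on the others. Almost all key sets are spread, and so are all subsets of a spread set.

> **Algorithm 1: Vector-Storing MLP Framework**
>
> *Input:* $k(p+q)$ spread keys $X$, and values $Y$.
>
> 1. Choose a facet of the convex hull of $X$, and let $F$ be its $d$ keys. Choose an affine $\ell$ that is zero on $F$ and negative on the other keys.
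> 2. Sort the other keys by decreasing $\ell$. Let $A$ be the first $p-d$ of them, $\pi_1,\dots,\pi_q$ the next $q$, and $I$ the rest.
> 3. Recursively store the values on $I$.
> 4. Add $q$ neurons that fit the residual on the block with coded keys $S=F\cup A$ and pivots $P$.
> 5. Adjust all parameters to remove the remaining error.

For the rest of this section, $\ell,F,A,P,I$ are as in Algorithm 1, and $Z=S\cup P$. We fix a compact set $\mathcal T$ of decodable targets. Functions of $T$ are defined on a neighborhood of $\mathcal T$, and the $C^1(\mathcal T)$ norm bounds their values and first derivatives on $\mathcal T$.

### 4.1 The Encoder

**Encoder Structure.** For plain MLPs, put $\ell'=1$. For gated MLPs, let $\ell'$ be an affine function that vanishes on $A$ and on no other key. For $z\in\mathbb R^S$, choose affine functions $u_z,u'_z$ that depend linearly on $z$, with $u_z=z$ on $F$ and $u'_z=z$ on $A$. In the plain case, $A$ is empty and $u'_z=0$. Our neuron is
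$$\eta(x)=\sigma\big(\lambda\ell(x)+u_z(x)\big)\,\big(\ell'(x)+u'_z(x)\big).\tag{2}$$

The term $\lambda\ell$ determines which keys the neuron sees. For large $\lambda$, the pivots lie far in the tail of $\sigma$, so the right side of (1) is tiny. Each coded key lies at a zero of one factor in (2), so a small $z$ can match that right side whatever its sign.

**Lemma 4.2 (Encoder gadget).** *For all large $\lambda$ there is a neuron $\eta_\lambda$, whose parameters are $C^1$ functions of $T$, such that:*

1. *$\eta_\lambda$ satisfies (1), and $\eta_\lambda(\pi_j)\ne0$ for every $j$.*
2. *For each fixed $x\in\mathbb R^d$ with $\ell(x)<\ell(\pi_j)$, the ratio $\eta_\lambda(x)/\eta_\lambda(\pi_j)$ tends to $0$ in $C^1(\mathcal T)$ as $\lambda\to\infty$.*

The proof is in Appendix A.2.

### 4.2 The Decoder

The decoder must amplify the activations on the pivots without amplifying those on $I$. We arrange this by giving the $q$ neurons widely separated values of $\lambda$.

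**Lemma 4.3 (Decoder).** *Let $J$ be a finite subset of the halfspace $\{\ell<\ell(\pi_q)\}$, and let $\varepsilon>0$. There is an MLP of width $q$, whose parameters are $C^1$ functions of $T$, whose output on $Z\cup J$ differs from $(T,0)$ by at most $\varepsilon$ in $C^1(\mathcal T)$.*

*Proof.* Let $R$ be the matrix $T_P^{-1}T$ extended by zero on $J$, with rows $r_1,\dots,r_q$. By (1), as vectors on $Z\cup J$,
$$\eta_\lambda=\sum_{i=1}^q\eta_\lambda(\pi_i)\,r_i+\eta_\lambda\mathbf 1_J .$$
Take $\eta_j=\eta_{\lambda_j}$, and let $\bar H$ have rows $\eta_j/\eta_j(\pi_j)$. Then $\bar H=MR+E$. Here $M$ is unit lower triangular with $M_{ji}=\eta_j(\pi_i)/\eta_j(\pi_j)$ for $i\le j$, and row $j$ of $E$ is
$$E_j=\sum_{i>j}\frac{\eta_j(\pi_i)}{\eta_j(\pi_j)}\,r_i+\frac{\eta_j\mathbf 1_J}{\eta_j(\pi_j)} .$$
By Lemma 4.2, $E_j\to0$ in $C^1(\mathcal T)$ as $\lambda_j\to\infty$.

Use the decoder $V=T_PM^{-1}\operatorname{diag}(\eta_j(\pi_j))^{-1}$. The output is
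$$T_PM^{-1}\bar H=(T,0)+\sum_{j=1}^qT_P\,(M^{-1})_{:,j}\,E_j .$$
By forward substitution, column $j$ of $M^{-1}$ is a polynomial in the entries of rows $j+1,\dots,q$ of $M$. It therefore does not depend on $\lambda_1,\dots,\lambda_j$. Choose $\lambda_q,\lambda_{q-1},\dots,\lambda_1$ in that order, making the $j$th summand at most $\varepsilon/q$ in $C^1(\mathcal T)$. ∎

### 4.3 Full MLP Construction

We can now add one block to an existing MLP.

**Lemma 4.4 (Extension).** *Suppose that $g$ has width $h$ and stores $Y_I$ regularly on $I$, and that $Y_Z-g|_Z$ is decodable. Then some MLP $\tilde g$ of width $h+q$ stores $Y$ regularly on $X$. Moreover, $\tilde g$ can be taken arbitrarily close to $g$ on any given finite set $J'\subset\{\ell<\ell(\pi_q)\}$.*

Repeating this step gives our main result. Both proofs are in Appendix A.2.

**Theorem 4.5 (Full Construction).** *Let $\sigma$ be thin-tailed, let the MLP be plain or gated, and put*
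$$h=q\left\lceil\frac{n}{p+q}\right\rceil .$$

1. *For every spread set of $n$ keys, width $h$ stores almost all values.*
2. *For almost every set of $n$ keys, width $h+q$ stores all values.*

Proposition 2.1 and Theorem 4.5 give the following answer to Q2.

**Corollary 4.6.** *Let $\sigma$ be thin-tailed, $q=d$ and $h=kd$. Let $N$ be the largest number of spread keys on which width $h$ stores almost all values. Then $2h\le N\le2h+k$ for plain MLPs, and $3h\le N\le3h+2k$ for gated MLPs.*

**Table 1.** Width needed to store $n$ values in $\mathbb R^q$. The last column gives the leading term when $q=d$ and $n\gg d\gg1$.

| Result | Activation | Width | At $q=d$ |
|---|---|---|---|
| Parameter count (lower bound) | locally Lipschitz | $nq/(p+q+2)$ | $n/2$; gated $n/3$ |
| One neuron per key | non-polynomial | $n$ | $n$ |
| Elisseeff and Paugam-Moisy | smooth | $\approx2nq/(d+q)$ | $n$ |
| Bubeck et al., per output | ReLU | $4q\lceil n/d\rceil$ | $4n$ |
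| Madden and Thrampoulidis, per output | analytic | $2q\lceil n/d\rceil$ | $2n$ |
| Encoder of Dugan et al. | analytic, gated | $q\lceil n/d\rceil$ | $n$ |
| **Theorem 4.5** | GELU, SiLU | $q\lceil n/(p+q)\rceil+q$ | $n/2$; gated $n/3$ |
| **Theorem 5.1** (almost all values) | ReLU | see (3) | $n/2$ |
| **Theorem 5.3** | analytic | see (3) | $n/2$; gated $n/3$ |

## 5 Extending to Other Activations

Section 4 uses an activation that crosses its own limit at $-\infty$, which no monotone activation does. We now give two other encoders. Both achieve
$$h\le\big(1+O(q^{-1/2})\big)\frac{nq}{p+q}+O(q),\tag{3}$$
with absolute implied constants.

### 5.1 ReLU MLPs Reach the Parameter Count

**Theorem 5.1.** *Let the keys be in general position, and let $c,e$ be positive integers with $ce\ge q$ and $e\le d+1$. Plain ReLU MLPs of width*
$$c(e+1)\left\lceil\frac{n}{d+1+(c-1)e}\right\rceil$$
*store almost all values. For all $d$ and $q$, some width satisfying (3) does so.*

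We fix $c$ gates for each block. The decoder then changes the output basis so that every code coordinate is an affine function times one gate.

Assume $q=ce$. Take an ordered block $Z$ of $d+1+(c-1)e$ keys in general position. For $i\in[c]$, let $G_i$ consist of its last $d+1+(i-1)e$ keys, and define
$$L_i=\{\mathbf 1_{G_i}\,u:\ u\text{ affine}\}\subset\mathbb R^Z .$$
Each $L_i$ has dimension $d+1$ and codimension $q-e$.

**Lemma 5.2.** *For almost every $T\in\mathbb R^{q\times Z}$, the row space of $T$ is spanned by $q$ vectors, $e$ from each $L_i$.*

The proof uses Rado's theorem, a close relative of the matroid union theorem behind the rank condition of Dugan et al. Any $e$ vectors in $L_i$ can be computed by derivative neurons that share one base neuron, at a total cost of $e+1$ ReLUs. Appendix A.3 gives both proofs.

### 5.2 Every Analytic Activation Reaches the Parameter Count

**Theorem 5.3.** *Let $\sigma$ be real analytic and non-polynomial on some open interval, and let the MLP be plain or gated. Let $s\le d-1$ satisfy $m:=s(s+1)/2\ge q$. For almost every set of $n$ keys, width*
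$$(m+s+1)\left\lceil\frac{n}{p+m}\right\rceil+m$$
*stores all values. For all $d$ and $q$, some width satisfying (3) does so.*

Here second derivatives take the place of pivots. Write $\psi(\theta)$ for the neuron with parameters $\theta$. Let $\xi_\alpha$ be the parameter direction that adds the coordinate $x_\alpha$ to the argument of $\sigma$. For $1\le\alpha\le\beta\le s$ and any direction $w$, Taylor's theorem gives, as $\varepsilon\to0$,
$$\frac{\psi(\theta+\varepsilon\xi_\alpha+\varepsilon\xi_\beta+\varepsilon^2w)-\psi(\theta+\varepsilon\xi_\alpha)-\psi(\theta+\varepsilon\xi_\beta)+\psi(\theta)}{\varepsilon^2}\;\to\;\partial_{\xi_\alpha}\partial_{\xi_\beta}\psi(\theta)+\partial_w\psi(\theta).\tag{4}$$

The $m$ quotients share $s+1$ neurons, and each has one neuron of its own with a free choice of $w$. The decoder sets the coefficients of the $m$ second derivatives, and the directions $w$ set those of $p$ first derivatives. Each output therefore receives $p+m$ free coefficients from $m+s+1$ neurons. The proof is in Appendix A.4.

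## 6 Discussion

We have shown that parameter counting gives the leading constant in the memory capacity of one-hidden-layer MLPs with many outputs. In each construction, the decoder is fitted to the values and so removes equations that the encoder would otherwise have to solve.

Our results concern exact real arithmetic. The weights can be very large, and we make no claim about robustness, bit complexity or training. For ReLU, we store almost all values exactly and the remaining ones to arbitrary accuracy. Whether those remaining values can be stored exactly at the same width is open. It also remains to remove the rounding loss when $q$ does not divide $h$.

## References

- E. B. Baum. On the capabilities of multilayer perceptrons. *Journal of Complexity*, 1988.
- S. Bubeck, R. Eldan, Y. T. Lee and D. Mikulincer. Network size and weights size for memorization with two-layers neural networks. arXiv:2006.02855, 2020.
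- O. Dugan, R. Garcia, R. Junkins, J. Liu, D. Zinsley, S. Eyuboglu, A. Rudra and C. Ré. Constructing efficient fact-storing MLPs for Transformers. arXiv:2512.00207, 2025.
- A. Elisseeff and H. Paugam-Moisy. Size of multilayer networks for exact learning: analytic approach. *Advances in Neural Information Processing Systems 9*, 1997.
- R. Garcia, J. Liu, R. Junkins, S. Eyuboglu, A. Rudra and C. Ré. MLPs are Hebbians: constructing efficient fact-storing MLPs for Transformers. arXiv:2607.10034, 2026.
- M. Geva, R. Schuster, J. Berant and O. Levy. Transformer feed-forward layers are key-value memories. *EMNLP*, 2021.
- L. Madden. Interpolation with deep neural networks with non-polynomial activations: necessary and sufficient numbers of neurons. arXiv:2405.13738, 2024.
- L. Madden and C. Thrampoulidis. Memory capacity of two layer neural networks with smooth activations. *SIAM Journal on Mathematics of Data Science*, 2024.
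- M. Marchand, M. Golea and P. Ruján. A convergence theorem for sequential learning in two-layer perceptrons. *Europhysics Letters*, 1990.
- R. Rado. A theorem on independence relations. *Quarterly Journal of Mathematics*, 1942.
- E. D. Sontag. Feedforward nets for interpolation and classification. *Journal of Computer and System Sciences*, 1992.
- C. Yun, S. Sra and A. Jadbabaie. Small ReLU networks are powerful memorizers: a tight analysis of memorization capacity. *NeurIPS*, 2019.

## A Theoretical Results

### A.1 Notation and External Results

We may add keys or output coordinates and discard them afterwards. This is harmless because a coordinate projection of a set of full measure has full measure. A key set that is spread, or in general position, can be enlarged while keeping that property.

We use three standard facts.

**(F1) Analytic functions.** A nonzero real analytic function on a connected open set is nonzero almost everywhere. If $f_1,\dots,f_n$ are linearly independent analytic functions on such a set, then $\det[f_i(x_j)]$ is not identically zero, so it is nonzero for almost all $(x_1,\dots,x_n)$.

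**(F2) Brouwer's theorem.** Let $\Psi$ be continuous on the closed ball of radius $\rho$ about $Y$, with $\|\Psi(Y')-Y'\|<\rho$ throughout. Then $\Psi(Y')=Y$ for some interior point $Y'$. Indeed, $Y'\mapsto Y+Y'-\Psi(Y')$ maps the ball into its interior and has a fixed point.

**(F3) Rado's theorem** (Rado, 1942). Let $W_1,\dots,W_N$ be subspaces of a finite-dimensional real vector space with $\dim\sum_{j\in J}W_j\ge|J|$ for every $J\subseteq[N]$. Then there are linearly independent vectors $w_j\in W_j$. By (F1), almost every choice of vectors $w_j\in W_j$ is then independent.

The next lemma slightly extends the dilation lemma of Dugan et al., with the same method of proof.

**Lemma A.1.** *Let $f$ be analytic and non-polynomial near $0$, and let $c_1,\dots,c_k$ be nonzero with distinct absolute values. Then the $2k$ functions $f(c_jt)$ and $tf'(c_jt)$ are linearly independent near $t=0$.*

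*Proof.* Suppose that a nontrivial relation has coefficients $\alpha_j$ and $\beta_j$. Comparing Taylor coefficients gives $\sum_j(\alpha_j+\beta_j\nu/c_j)\,c_j^\nu=0$ for infinitely many integers $\nu$. Among the indices with $(\alpha_j,\beta_j)\ne0$, the one with largest $|c_j|$ dominates this sum as $\nu\to\infty$. This is a contradiction. ∎

### A.2 Additional Details for Section 4

**Proof of Lemma 4.2.** Choose $\delta>0$ so that $\ell'+u'_z$ is bounded away from zero on $F\cup P$ whenever $\|z\|\le\delta$. Call a family of functions of $(z,T)$ *negligible* if its $C^1$ norm, over this ball and a fixed compact neighborhood of $\mathcal T$ consisting of decodable targets, tends to zero as $\lambda\to\infty$.

Put $s_x=\sigma(\lambda\ell(x)+u_z(x))$. If $\ell(x)<0$, then $s_x\ne0$ for large $\lambda$. Integrating $\sigma'/\sigma\ge\kappa$ gives
$$|s_x|=O\big(e^{\kappa\lambda\ell(x)}\big)\ \text{ if }\ell(x)<0,\qquad\left|\frac{s_x}{s_{x'}}\right|=O\big(e^{-\kappa\lambda(\ell(x')-\ell(x))}\big)\ \text{ if }\ell(x)<\ell(x')<0 .$$
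The upper bound on $\sigma'/\sigma$ gives $\nabla_z\log|s_x|=O(\lambda^K)$. Both displayed quantities are therefore negligible.

Let $w_x=\sum_i\eta(\pi_i)C_{ix}$, with $\eta$ as in (2). We have
$$\eta(x)=\sigma(z_x)\big(\ell'(x)+u'_z(x)\big)\ \text{ for }x\in F,\qquad\eta(x)=s_xz_x\ \text{ for }x\in A .$$
Hence (1) holds whenever $z=\Phi(z,T)$, where
$$\Phi_x=\sigma^{-1}\!\left(\frac{w_x}{\ell'(x)+u'_z(x)}\right)\ \text{ for }x\in F,\qquad\Phi_x=\frac{w_x}{s_x}\ \text{ for }x\in A .$$
Here $\sigma^{-1}$ is the local inverse of $\sigma$ at $0$.

The components for $x\in F$ are negligible because $\ell(\pi_i)<0$. The components for $x\in A$ are negligible because $\ell(\pi_i)<\ell(x)<0$. So for large $\lambda$, the map $\Phi(\cdot,T)$ is a contraction of the ball into its interior. By the implicit function theorem, its fixed point $z_\lambda(T)$ is $C^1$, with derivative $(\mathrm{Id}-D_z\Phi)^{-1}D_T\Phi\to0$.

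Let $\eta_\lambda$ be the neuron (2) at $z=z_\lambda(T)$. It satisfies (1), and both of its factors are nonzero at each pivot. If $\ell(x)<\ell(\pi_j)$, then $\eta(x)/\eta(\pi_j)$ is $s_x/s_{\pi_j}$ times a fixed smooth function of $z$, so it is negligible. Substituting $z=z_\lambda(T)$ proves the second claim. ∎

**Proof of Lemma 4.4.** By regularity and the implicit function theorem, there is a family $g^{Y'}$ of width-$h$ MLPs, smooth in $Y'$ near $Y$, with $g^{Y}=g$ and $g^{Y'}|_I=Y'_I$. If $I$ is empty, take $g^{Y'}=g$.

Put $T(Y')=Y'_Z-g^{Y'}|_Z$. Choose a closed ball $\mathcal B$ about $Y$ on which $T(Y')$ is decodable. Apply Lemma 4.3 with $\mathcal T=T(\mathcal B)$ and $J=I\cup J'$. Add the resulting MLP for the target $T(Y')$ to $g^{Y'}$, and let $\Psi(Y')$ be the output of the sum on $X$.

The map $\Psi-\mathrm{id}$ has $C^1$ norm $O(\varepsilon)$ on $\mathcal B$. For small $\varepsilon$, (F2) gives $Y'$ with $\Psi(Y')=Y$, and $D\Psi(Y')$ is invertible. Since $\Psi$ factors through the parameters of the combined MLP, that MLP stores $Y$ regularly. Taking $\mathcal B$ small and then $\varepsilon$ small makes it as close to $g$ on $J'$ as we wish. ∎

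**Proof of Theorem 4.5.** By adding keys, we may assume $n=k(p+q)$. We prove both parts by induction on $k$.

*Part 1.* We show that width $kq$ stores almost all values regularly. The case $k=0$ is vacuous.

For $k\ge1$, split $X$ as in Algorithm 1. By induction, almost every $Y_I$ is stored regularly by some $g$ of width $(k-1)q$. Given such a $g$, the matrix $Y_P-g|_P$ is invertible for almost every $Y_Z$. Lemma 4.4 then stores $Y$ regularly. The set of regularly stored values is open, hence measurable, so it has full measure by Fubini's theorem.

*Part 2.* We show that for almost every $X$, some MLP of width $(k+1)q$ stores $0$ regularly on $X$ and has $q$ linearly independent output functions on $\mathbb R^d$. This suffices, because the stored values then include a neighborhood of $0$, and rescaling the decoder gives all values.

For $k=0$, take the outputs $\sigma(jx_1)$ for $j\in[q]$, with $u'=1$ in the gated case. A thin-tailed activation is nonzero and tends to $0$ at $-\infty$, so it is not a polynomial. The outputs are therefore independent by Lemma A.1.

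Let $k\ge1$. Call a pair $(I,P)$, of $(k-1)(p+q)$ points and $q$ points, *good* if some MLP $g$ of width $kq$ stores $0$ regularly on $I$ and has $g|_P$ invertible. Good pairs form an open set by the implicit function theorem. By induction and (F1), for almost every $I$, almost every $P$ makes a good pair. Hence almost every $X$ is spread and has the property that all pairs of disjoint subsets of these sizes are good.

Split such an $X$ as in Algorithm 1, and let $g$ witness that $(I,P)$ is good. The outputs of $g$ are independent analytic functions. By (F1), there is a set $J'$ of $q$ points in $\{\ell<\ell(\pi_q)\}$ with $g|_{J'}$ invertible. Apply Lemma 4.4 with $Y=0$, keeping $\tilde g|_{J'}$ invertible. Then $\tilde g$ stores $0$ regularly on $X$, and its outputs are independent. ∎

### A.3 Additional Details for Section 5.1

**Proof of Lemma 5.2.** We find one good $T$ and then show that almost every $T$ is good.

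Let $J\subseteq[c]$ be nonempty. The space $\sum_{i\in J}L_i$ contains the restrictions of affine functions to $G_{\min J}$, and to $G_{i'}\setminus G_i$ for consecutive elements $i<i'$ of $J$, each extended by zero. These sets are disjoint. The first has at least $d+1$ keys, and each of the others has at least $e$. General position and $e\le d+1$ give
$$\dim\sum_{i\in J}L_i\ \ge\ d+1+(|J|-1)e.\tag{5}$$

By (5), we can apply (F3) to the list that contains each $L_i$ exactly $e$ times. We can also apply it to the list that contains one chosen $L_i$ exactly $d+1$ times and each of the others $e$ times. The second list has length $|Z|$.

Consequently, almost every choice of $e$ vectors from each $L_i$ is linearly independent and spans a space $R^\circ$ with $R^\circ+L_i=\mathbb R^Z$ for every $i$. Let $T^\circ$ have such vectors as its rows.

For any $T$, let $N_i(T)$ be the kernel of the map
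$$\mathbb R^q\to\mathbb R^Z/L_i,\qquad a\mapsto a^\top T+L_i .$$
At $T^\circ$ this map is surjective, so its kernel has dimension $e$. The kernel is therefore exactly the coordinate subspace of the $e$ rows chosen from $L_i$. It follows that $\mathbb R^q=\bigoplus_iN_i(T^\circ)$.

For each $i$, fix a maximal minor of this map that is nonzero at $T^\circ$. Wherever that minor is nonzero, Cramer's rule gives a basis of $N_i(T)$ that is rational in $T$. The determinant of all $q$ basis vectors is a rational function that is nonzero at $T^\circ$. Hence $\mathbb R^q=\bigoplus_iN_i(T)$ for almost every $T$. The vectors $a^\top T$, with $a$ ranging over these bases, have the required properties. ∎

**Proof of Theorem 5.1.** By padding, assume that $q=ce$ and that $n$ is a multiple of the block size $d+1+(c-1)e$. Sort the keys in increasing order of a linear function $t$ that takes distinct values on them, and cut them into consecutive blocks. We fit the blocks in order.

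Let $Z$ be the current block and $T$ the residual on it. For fixed earlier values, $T$ is a translate of $Y_Z$, so Lemma 5.2 applies for almost every $Y_Z$. Choose a threshold $\tau_i$, different from every $t(x)$, so that among the current and earlier keys $t>\tau_i$ holds exactly on $G_i$. For any affine $u$ and small $\varepsilon>0$,
$$\mathrm{ReLU}(t-\tau_i+\varepsilon u)-\mathrm{ReLU}(t-\tau_i)=\varepsilon\,\mathbf 1_{\{t>\tau_i\}}\,u\qquad\text{on }X .$$
Thus the span of $e+1$ neurons contains the $e$ required vectors of $L_i$. A total of $c(e+1)$ neurons fit $T$ exactly and vanish on all earlier blocks. The set of stored values is $\sigma$-compact, hence measurable. Induction and Fubini's theorem show that it has full measure.

It remains to check (3). If $\lceil\sqrt q\rceil\le d+1$, take $e=\lceil\sqrt q\rceil$ and $c=\lceil q/e\rceil$. Each block then uses $q+O(\sqrt q)$ neurons and has at least $d+q-\sqrt q$ keys.

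Otherwise $d<\sqrt q$, so $n\le(1+q^{-1/2})\,nq/(d+q)$. In this case use one neuron $\mathrm{ReLU}(t-\tau)$ per key, with $\tau$ just below that key. The activation matrix is triangular and invertible. ∎

### A.4 Additional Details for Section 5.2

**Proof of Theorem 5.3.** By padding, assume $q=m$ and $n=k(p+m)$. Let $\sigma$ be analytic and non-polynomial on $(b-\delta,b+\delta)$, and write $t=x_d$. It suffices to treat keys in the slab $|t|<\Lambda$ for each positive integer $\Lambda$.

**Step 1: Fixing the gates.** Choose distinct $c_1,\dots,c_k\in(0,\delta/\Lambda)$ and put $z_j=b+c_jt$. Let $\theta_j$ be the parameters of the neuron $\sigma(z_j)$ in the plain case, and of $\sigma(z_j)\,t$ in the gated case.

Let $\phi_j$ be the following vector of $p$ first derivatives of $\psi$ at $\theta_j$, and let $\chi_j$ be the vector of the $m$ second derivatives in (4). Here $\omega$ ranges over $1,x_1,\dots,x_{d-1}$, and $1\le\alpha\le\beta\le s$.

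| | Entries of $\phi_j$ | Entries of $\chi_j$ |
|---|---|---|
| Plain | $\sigma'(z_j)\,\omega$ | $\sigma''(z_j)\,x_\alpha x_\beta$ |
| Gated | $t\sigma'(z_j)\,\omega$ and $\sigma(z_j)\,\omega$ | $t\sigma''(z_j)\,x_\alpha x_\beta$ |

Since $s\le d-1$, each of these $n$ functions is a monomial in $x_1,\dots,x_{d-1}$ times a function of $t$. For each monomial, the accompanying functions of $t$ are independent, by Lemma A.1 applied to $\sigma$, $\sigma'$ or $\sigma''$ around $b$. All $n$ functions are therefore independent.

By (F1), they form a basis of $\mathbb R^X$ for almost every $X$. Fix such an $X$ on which the values of $|t|$ are also distinct and nonzero.

**Step 2: Solving the linear system.** Every $Y$ has a unique expansion
$$Y=\sum_{j=1}^k\big(A_j\,\phi_j+B_j\,\chi_j\big)\big|_X,\qquad A_j\in\mathbb R^{m\times p},\quad B_j\in\mathbb R^{m\times m}.$$
The coefficients are linear in $Y$. In particular $B_j=Y\Pi_j$, where $\Pi_j\in\mathbb R^{n\times m}$ consists of $m$ columns of the inverse basis matrix and so has rank $m$.

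Suppose that every $B_j$ is invertible. The $j$th summand is then
$$B_j\big(\chi_j+B_j^{-1}A_j\phi_j\big).$$
Each entry of the bracket is a limit of the form (4). Hence $m+s+1$ neurons approximate the summand. For fixed $\varepsilon$, their parameters are continuous in the values. The convergence as $\varepsilon\to0$ is uniform on a small closed ball about $Y$. By (F2), width $k(m+s+1)$ stores $Y$ exactly.

**Step 3: Arbitrary values.** Consider the neurons $\sigma(b+\gamma t)$ with $|\gamma|<\delta/\Lambda$, taking $u'=1$ in the gated case. Their activation vectors span $\mathbb R^X$. Otherwise the functions $\gamma\mapsto\sigma(b+\gamma\,t(x))$ for $x\in X$ would be dependent, contrary to Lemma A.1.

Let $H\in\mathbb R^{m\times X}$ hold the activations of $m$ such neurons. Since $\Pi_j$ has rank $m$, each $\det(H\Pi_j)$ is a nonzero analytic function of their $m$ slopes. By (F1), some choice of slopes makes all $k$ determinants nonzero.

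For any $Y$, each $\det\big((Y-\mu H)\Pi_j\big)$ is then a nonzero polynomial in $\mu$. Choose $\mu$ to avoid all their roots. Step 2 stores $Y-\mu H$, and the $m$ additional neurons supply $\mu H$.

**Step 4: The bound (3).** Take the least $s$ with $s(s+1)/2\ge q$. Then $s=O(\sqrt q)$ and $m+s+1\le q+2s$. If $s\le d-1$, the width above satisfies (3).

Otherwise $p=O(\sqrt q)$, so $h=n$ satisfies (3). By the spanning argument of Step 3, which does not use $s$, some $n$ neurons form a basis of $\mathbb R^X$ and hence store all values. ∎
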